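# Can Radial Spread Replace a Kink? Muon under Isotropy of Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon updates a weight matrix along the polar factor of its gradient. In Su's Isotropic Curvature Model, this step can be exactly optimal for unequal singular values only at a kink of the curvature profile. Zeng showed that the kink must typically be exponentially steep in the width, and Xu showed that no kink suffices when the input radius has an atomless law. These results take the radius of the input to be independent of its direction. We assume only that the input moments up to order $2k$ are rotation invariant, and study the minimax update over all such inputs with a given radial law.

For $k=1$, that is, for whitened inputs, radial randomness favors Muon. The polar step is exactly optimal if and only if the singular values of the gradient are majorized by an explicit vector of radial weights. No kink is needed, and we find the least radial spread that suffices in closed form. It is at most the condition number, in every width.

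For general $k$, Xu's rigidity holds if and only if a certain polynomial approximation error vanishes. For a radial density on a bounded shell, the set of admissible spectra, centered and multiplied by $k$, converges uniformly in the width to an explicit multiple of a Gini zonoid. In Xu's thin-shell example, this multiple tends to $\pi/2$ as the shell shrinks.

## 1 Introduction

Muon [9] replaces a matrix gradient $G=U\Sigma V^\top$ by an approximation of $P=UV^\top$. This is the steepest descent direction for the operator norm [1, 12]. Su [14] asked when curvature alone selects it. His Isotropic Curvature Model (ICM) minimizes
$$
-\langle G,Q\rangle+\mathbb E\,H(\|Qx\|_2)
$$
over updates $Q$, where $H$ is convex and the input $x$ is uniform on the unit sphere of $\mathbb R^n$. A sufficiently strong kink of $H$ at $c$ makes $cP$ optimal.

Two later results show how demanding this explanation is. Zeng [16] proved that, when the left slope at the kink is zero, the least sufficient right slope is of order
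$$
\|G\|_*\,\bigl(1+\|\sigma/\bar\sigma-\mathbf 1\|_2\bigr)\,(\bar\sigma/\sigma_{\rm geo})^{n/2}. \tag{1}
$$
Here $\bar\sigma$ and $\sigma_{\rm geo}$ are the arithmetic and geometric means of the singular values $\sigma_1\ge\dots\ge\sigma_n$.

Xu [15] multiplied the input by an independent random radius $R$, obtaining the Random-Radius ICM (RR-ICM). He proved that only atoms of $R$ that land on kinks of $H$ can support a polar step for a nonflat spectrum. He recovered the polar direction in a minimax model, in which an adversary chooses the law of the input direction without restriction.

That adversary may put every input on one line, so it gives up isotropy altogether. The RR-ICM, on the other hand, assumes much more than an isotropic covariance: long and short inputs must have the same distribution of directions. Whitening the inputs of a layer does not ensure this.

> **Question 1: Muon for whitened inputs.** Suppose that we know the law of $\|x\|_2$ and know that $\mathbb E\,xx^\top$ is scalar. When is the polar step minimax, and what is the minimax update otherwise?

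The answer is a majorization criterion. Under superquadratic curvature, long inputs cost more per unit of variance than short ones. If an update has unequal singular values, the adversary can align the long inputs with the large singular values while keeping the covariance scalar. This penalizes unequal singular values to first order, as a kink does.

Whiteness is the first of a sequence of moment conditions that lead to full rotation invariance.

> **Question 2: The order of isotropy behind radial fragility.** How many moments must be rotation invariant before Xu's rigidity appears, and how fast does the set of admissible spectra collapse?

Apart from polynomial exceptions, no finite number of moments is enough. For a kinked profile and a radial density on a bounded shell, the collapse has rate exactly $1/k$, and we identify both the constant and the limiting shape.

**Contributions.**

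1. **Exact admissibility for whitened inputs.** The admissible spectra form a permutahedron (Theorem 1). For $H(t)=t^p/p$ we determine the least radial spread that makes Muon optimal (Corollary 2).
2. **The minimax update for every gradient.** Under Su's growth condition, it is an isotonic regression of the singular values (Theorem 3). This covers wide and rank-deficient gradients.
3. **A criterion for rigidity at every order.** The admissibility set is a point exactly when an $L^1$ polynomial approximation error is zero (Theorem 5).
4. **The sharp rate of collapse.** Theorem 6 is a counterpart of Xu's zonoid formula in which the radial density plays the part of the atoms.

Xu proposed studying divergence or transport neighborhoods of the uniform directional law. Our classes constrain the joint law of radius and direction through moments, as in moment-based robust optimization [3]. The tools we borrow are majorization [11], isotonic regression [13], the quadrature viewpoint on moment problems [10], and Hörmander's form of Bohr's inequality [7].

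**Organization.** Section 2 defines the models. Section 3 answers Question 1, and Section 4 answers Question 2. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Isotropy of Finite Order

### 2.1 Why a White Input Need Not Behave Like a Spherical One

Let $n=2$ and $H(t)=t^4/4$. Let $x=(\pm2,0)$ with probability $1/5$ and $x=(0,\pm1)$ with probability $4/5$. Then
$$
\mathbb E\,xx^\top=\tfrac45I_2,\qquad 
\nabla_Q\,\mathbb E H(\|Qx\|_2)\big|_{Q=I_2}=\mathbb E\,\|x\|_2^2\,xx^\top=\tfrac45\operatorname{diag}(4,1).
$$
So the polar step $I_2$ is optimal for a gradient of condition number four, although $H$ is smooth and the input is white. The cost of $I_2$ depends only on the law of $\|x\|_2$, so it is also minimax over all white inputs with this radial law.

Multiplying $x$ by an independent lognormal factor only rescales the two matrices above. The effect therefore survives atomless radial noise.

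### 2.2 Formulation and Assumptions

Write $x=R\zeta$, where $R=\|x\|_2$ and $\zeta$ is a unit vector that may depend on $R$. The letter $\xi$ always denotes a uniform unit vector.

Fix a radial law $\mu$. For $k\in\{0,1,\dots,\infty\}$, let $\mathcal U_k$ be the set of laws of $x$ such that $R\sim\mu$ and
$$
\mathbb E\,x^{\otimes 2j}=\mathbb E R^{2j}\;\mathbb E\,\xi^{\otimes 2j}\qquad\text{for all integers }1\le j\le k .
$$
Odd moments play no role, since a random sign removes them without changing $\|Qx\|_2$. Define
$$
\Phi_k(Q)=\sup_{x\in\mathcal U_k}\mathbb E H(\|Qx\|_2),\qquad J_k(Q;G)=-\langle G,Q\rangle+\Phi_k(Q).
$$

With $\overline H_R(t)=\mathbb EH(tR)$, we have $\Phi_0(Q)=\overline H_R(\|Q\|_{\rm op})$, so $J_0$ is Xu's minimax model. If $R$ is bounded, polynomial approximation of $H(\sqrt{\cdot}\,)$ shows that $J_\infty$ is the RR-ICM. The class $\mathcal U_1$ consists of the white inputs.

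**Standing assumptions.** We take $n\ge2$ and $R>0$. The profile $H:[0,\infty)\to\mathbb R$ is convex and nondecreasing, with right derivative $H_+$ and slope jumps $\Delta H$. The function $\overline H_R$ and the moments defining $\mathcal U_k$ are finite.

Except in Section 3.2, $G=PS\in\mathbb R^{m\times n}$ has full column rank, with $S=(G^\top G)^{1/2}$, and the step length $c>0$ satisfies
$$
\mathbb P\bigl(\Delta H(cR)>0\bigr)=0. \tag{2}
$$
This holds if $H$ is differentiable or $\mu$ is atomless. It is exactly the case in which the RR-ICM admits only flat spectra [15].

Following Xu, define the admissibility set
$$
A_k=\{M=M^\top:\ PM\in\partial\Phi_k(cP)\}.
$$
Thus $cP$ minimizes $J_k$ if and only if $S\in A_k$. Put
$$
y(r)=\frac{H_+(cr)}r,\qquad b_c=\frac1n\mathbb E[R^2y(R)].
$$
Lemma 7 below shows that
$$
A_k=\{\mathbb E[y(R)\,xx^\top]:\ x\in\mathcal U_k\}. \tag{3}
$$

Every element of $A_k$ has trace $nb_c=\overline H_R'(c)$, which is the condition for the best step length along the polar ray. If $x$ is white and $R$ is independent of $\zeta$, the matrix in (3) is $b_cI_n$. For $k\ge1$, all other elements therefore come from dependence between radius and direction.

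## 3 Characterization of the Minimax Update for Whitened Inputs

### 3.1 Admissibility as Majorization

Let $\tau=\mathbb ER^2$. Cut $\mu$ into slices $\mu=\mu_1+\dots+\mu_n$ with $\int r^2\,d\mu_i=\tau/n$, in decreasing order of $y$. A level set of $y$ is shared between slices if necessary. Define
$$
v_i=\int r^2y(r)\,d\mu_i(r),\qquad e_1=\min_{\ell\in\mathbb R}\mathbb E\bigl[R^2|y(R)-\ell|\bigr].
$$

**Theorem 1 (Majorization criterion).** *The set $A_1$ consists of the symmetric matrices whose eigenvalues are majorized by $(v_1,\dots,v_n)$. Hence $cP$ minimizes $J_1$ if and only if*
$$
\sigma_1+\dots+\sigma_j\le v_1+\dots+v_j\quad(1\le j\le n),\quad\text{with equality for }j=n.
$$
*Moreover, $b_cI_n+D\in A_1$ for every traceless symmetric $D$ with $\|D\|_{\rm op}\le e_1/n$.*

All singular values may thus deviate from their mean simultaneously by the relative amount $e_1/\overline H_R'(c)$, which does not depend on $n$. This amount is positive unless $y(R)$ is constant. When $y$ is strictly increasing, the fixed sphere is the only radial law for which rigidity holds.

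**Corollary 2 (The least radial spread).** *Let $H(t)=t^p/p$ with $p>2$. There is a radial law with $\mathbb ER^p/(\mathbb ER^2)^{p/2}=K$ for which a positive multiple of $P$ minimizes $J_1$ if and only if*
$$
K\ \ge\ K_p(G):=\bar\sigma\,\Bigl(\frac1n\sum_{i=1}^n\sigma_i^{-2/(p-2)}\Bigr)^{(p-2)/2}.
$$
*When $K>K_p(G)$, the law can be chosen atomless.*

We always have $K_p(G)\le\bar\sigma/\sigma_n$. For $p=4$, the threshold is the ratio of the arithmetic to the harmonic mean of the singular values.

For example, let half the singular values equal $1$ and half equal $2$. Then $K_4=9/8$ in every even dimension. For the same gradient, the spherical model needs a slope of order $\sqrt n\,(9/8)^{n/4}\|G\|_*$ by (1).

### 3.2 The Update for an Arbitrary Gradient

Here $G=U\Sigma V^\top$ is a compact singular value decomposition of a matrix of any shape and rank $d\ge1$, and (2) is not needed. We impose Su's growth condition [14, Assumption 3.2]: $H$ is strictly increasing and $H(\sqrt{\cdot}\,)$ is convex.

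Then $H_+(tr)/r$ is nondecreasing in $r$. We can therefore take the slices $\mu_i$ in decreasing order of the radius, for all $t$ at once. For $1\le j\le l\le d$, set
$$
v_i(t)=\int rH_+(tr)\,d\mu_i(r),\qquad 
c_{jl}=\inf\Bigl\{t>0:\ \sum_{i=j}^lv_i(t)\ge\sum_{i=j}^l\sigma_i\Bigr\}.
$$

**Theorem 3 (Isotonic form of the minimax update).** *If $q_1\ge\dots\ge q_n$ are the eigenvalues of $(Q^\top Q)^{1/2}$, then*
$$
\Phi_1(Q)=H(0)+\sum_{i=1}^n\int_0^{q_i}v_i(t)\,dt. \tag{4}
$$
*The unique minimizer of $J_1$ is $Q^\star=U\operatorname{diag}(q_1^\star,\dots,q_d^\star)V^\top$, where*
$$
q_i^\star=\max_{i\le l\le d}\ \min_{1\le j\le i}\ c_{jl}.
$$

For $R\equiv1$ and $H(t)=t^p/p$, this gives $q_i^\star\propto\sigma_i^{1/(p-1)}$, the fractional-power update studied in [4].

With a random radius, the ordered weights in (4) can pool blocks of singular values to a common value, as ordered weights do for regression coefficients in SLOPE [2]. Muon is the case of a single block. Partly flat updates also occur in [17], where they come from an imposed operator-norm constraint.

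**Corollary 4 (Heavy-tailed radii).** *Let $H(t)=t^p/p$ and $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge1$, where $\alpha>p>2$. Then $Q^\star$ is a multiple of $UV^\top$ if and only if*
$$
\sigma_1+\dots+\sigma_j\le (j/d)^{(\alpha-p)/(\alpha-2)}\,\|G\|_*\qquad(1\le j\le d).
$$
*This holds at every rank for $\sigma_i=i^{-a}$ with $0\le a\le(p-2)/(\alpha-2)$.*

## 4 Admissibility under Higher-Order Isotropy

### 4.1 Rigidity as Polynomial Approximation

For $1\le k\le\infty$, let
$$
e_k=\inf_{\deg T<k}\mathbb E\bigl[R^2\,|y(R)-T(R^2)|\bigr],
$$
where $T$ ranges over polynomials. Define
$$
\mathcal G_n=\bigl\{\mathbb E[\eta\,\xi\xi^\top]:\ \eta\sim\operatorname{Unif}[-1,1],\text{ coupled arbitrarily with }\xi\bigr\}.
$$
This is a compact convex set of traceless matrices, and a centered weighted-mean region in the sense of [5]. With $\xi'$ an independent copy of $\xi$, its support function is half of Gini's mean difference:
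$$
g(D)=\tfrac12\,\mathbb E\,\bigl|\xi^\top D\xi-\xi'^\top D\xi'\bigr|. \tag{5}
$$
We call $\mathcal G_n$ the *Gini zonoid*. Put $\rho_n=\sqrt{2/(n(n+2))}$. By Lemma 8, $\mathcal G_n$ lies between the traceless Frobenius balls of radii $\rho_n/36$ and $\rho_n$.

**Theorem 5 (Rigidity criterion).** *For $1\le k\le\infty$,*
$$
b_cI_n+e_k\mathcal G_n\ \subseteq\ A_k\ \subseteq\ \{M:\ \|M-b_cI_n\|_{\rm op}\le e_k\}.
$$
*Thus $A_k$ is a point if $e_k=0$, and otherwise has interior in the hyperplane $\operatorname{tr}M=nb_c$. If $k\ge2$ and $\mathbb E\,y(R)^2<\infty$, every $M\in A_k$ also satisfies*
$$
\|M-b_cI_n\|_F\le\rho_n\sqrt{\mathbb ER^4\,\operatorname{Var}y(R)}. \tag{6}
$$

For finite $k$, rigidity therefore holds exactly when $y(r)$ agrees $\mu$-almost everywhere with a polynomial in $r^2$ of degree less than $k$.

Rigidity can fail even when all moments are matched. Let $\log R\sim N(0,s^2)$, and take the classical perturbation $\psi(r)=\sin(\pi\log r/(2s^2))$ (compare [6]). Then $\mathbb E[R^q\psi(R)]$ is a positive multiple of $\sin(\pi q/2)$. Hence $e_\infty>0$ for $H(t)=t^p/p$ unless $p$ is an even integer.

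Bound (6) separates $k=1$ from all higher orders. For fixed $H,\mu,c$ with $e_1>0$, whiteness allows $\|S/\bar\sigma-I_n\|_F$ to be of order $\sqrt n$. Fourth-order isotropy keeps it bounded.

### 4.2 Density–Kink Resonance

Xu's admissibility set is a translate of the spherical zonoid $\{\mathbb E[a(\xi)\xi\xi^\top]:0\le a\le1\}$, dilated by $\sum_r\mathbb P(R=r)\,r\,\Delta H(cr)$. When $R$ has a density, this factor is zero. The next theorem gives the leading term at finite order.

**Theorem 6 (Sharp rate of collapse).** *Let $\mu$ be supported on $[r_0,r_1]\subset(0,\infty)$, with a continuous positive density $f$ there. Suppose that the measure $dH_+$ has no singular continuous part, and put*
$$
\omega_c=\frac\pi2\sum_{r_0<r<r_1}f(r)\sqrt{(r^2-r_0^2)(r_1^2-r^2)}\;\Delta H(cr).
$$
*For every $\delta>0$ there is $k_0$, independent of $n$, such that for all integers $k\ge k_0$ and $n\ge2$,*
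$$
b_cI_n+\frac{(\omega_c-\delta)_+}{k}\,\mathcal G_n\ \subseteq\ A_k\ \subseteq\ b_cI_n+\frac{\omega_c+\delta}{k}\,\mathcal G_n .
$$

The inputs used for the first inclusion have an exactly uniform direction. They share both marginals with the RR-ICM and differ from it only in the coupling.

Xu illustrates radial fragility with $H(t)=(t-1)_+$, $c=1$ and $R\sim\operatorname{Unif}[1-\varepsilon,1+\varepsilon]$. In this example,
$$
\omega_1=\frac\pi4\sqrt{4-\varepsilon^2}.
$$
The size of the admissibility set is therefore governed by the number of matched moments. The thickness of the shell has little effect on its leading term.

## 5 Proofs

### 5.1 Proofs for Section 2.2

**Lemma 7 (Admissible responses).** *Formula (3) holds, and $A_k$ is compact and convex. Moreover, $S\in A_k$ if and only if $cP$ minimizes $-\langle G,Q\rangle+\mathbb EH(\|Qx\|_2)$ for some single law in $\mathcal U_k$.*

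*Proof.* Write $M_x=\mathbb E[y(R)xx^\top]$, and fix $D\in\mathbb R^{m\times n}$. As $t\downarrow0$, uniformly over unit vectors $\zeta$,
$$
\|(cP+tD)\zeta\|_2=c+t\langle D,P\zeta\zeta^\top\rangle+O(t^2).
$$
For $|\delta|\le\delta_0:=t\|D\|_{\rm op}<c$, convexity gives
$$
0\le H(r(c+\delta))-H(rc)-\delta rH_+(cr)\le\delta_0\,r\bigl[H_+(r(c+\delta_0))-H_+(r(c-\delta_0))\bigr].
$$
We have $\mathbb E[RH_+(2cR)]\le\overline H_R(2c+1)-\overline H_R(2c)<\infty$. By (2) and dominated convergence, the $\mu$-integral of the upper bound is $o(t)$. Hence, uniformly over $\mathcal U_k$,
$$
\mathbb EH(\|(cP+tD)x\|_2)=\overline H_R(c)+t\langle D,PM_x\rangle+o(t). \tag{7}
$$
Taking the supremum shows that the directional derivative of $\Phi_k$ at $cP$ is the support function of $\{PM_x:x\in\mathcal U_k\}$.

It remains to see that this set is compact and convex. The class $\mathcal U_k$ is convex and tight. For $\phi\in L^1(\mu)$ and continuous $\psi$, the expectation $\mathbb E[\phi(R)\psi(\zeta)]$ is weakly continuous on laws with radial marginal $\mu$. To see this, approximate $\phi$ in $L^1(\mu)$ by continuous functions of compact support in $(0,\infty)$. So $\mathcal U_k$ is compact and $M_x$ is continuous in the law.

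This proves (3). The last assertion follows by applying (7) to a single law. ∎

### 5.2 Proofs for Section 3

We use the following rearrangement bound. If $0\le a\le1$ is a random variable with $\mathbb E[R^2a]=j\tau/n$, then
$$
\mathbb E[R^2y(R)\,a]\le v_1+\dots+v_j. \tag{8}
$$
The cases $j=0$ and $j=n$ are immediate. Otherwise, choose $\ell$ with $y\ge\ell$ on the first $j$ slices and $y\le\ell$ on the others. The left side is at most $\ell j\tau/n+\mathbb E[R^2(y(R)-\ell)_+]$, which equals the right side.

*Proof of Theorem 1.* Let $x\in\mathcal U_1$, and let $\Pi$ be an orthogonal projection of rank $j$. Whiteness gives $\mathbb E[R^2\|\Pi\zeta\|_2^2]=j\tau/n$. By (8), $\operatorname{tr}(\Pi M_x)\le v_1+\dots+v_j$, with equality for $j=n$. So the spectrum of $M_x$ is majorized by $v$.

Conversely, take an orthonormal basis $u_1,\dots,u_n$. Draw $(i,r)$ with law $\mu_i(dr)$ and set $x=ru_i$. We call this the *axis law* of the basis. It is white, and $M_x=\sum_iv_iu_iu_i^\top$. Every vector majorized by $v$ is a convex combination of permutations of $v$ [11]. Convexity of $A_1$ now gives the reverse inclusion.

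For the last claim, assume $e_1>0$. The Hahn–Banach theorem in $L^1(r^2\mu)$ gives $\psi$ with
$$
|\psi|\le1,\qquad \mathbb E[R^2\psi(R)]=0,\qquad \mathbb E[R^2y(R)\psi(R)]=e_1.
$$
Write $D=\sum_i\lambda_iu_iu_i^\top$. Given $R$, let $\zeta=u_i$ with probability $1/n+\psi(R)\lambda_i/e_1$. These numbers are nonnegative and sum to one. The resulting input is white and has $M_x=b_cI_n+D$. ∎

*Proof of Corollary 2.* The statement is unchanged by scaling $R$, so for necessity assume $\mathbb ER^2=1$. By Lemma 7, $S=c^{p-1}\mathbb E[R^p\zeta\zeta^\top]$ for some white input. In an eigenbasis of $S$,
$$
\mathbb E[R^2\zeta_i^2]=\frac1n,\qquad\mathbb E[R^p\zeta_i^2]=\frac{K\sigma_i}{n\bar\sigma}.
$$
Hölder's inequality gives $\mathbb E[R^2\zeta_i^2]\le(\mathbb E\zeta_i^2)^{1-2/p}(\mathbb E[R^p\zeta_i^2])^{2/p}$. Therefore
$$
\mathbb E\zeta_i^2\ge\frac1n\,(K\sigma_i/\bar\sigma)^{-2/(p-2)}.
$$
The left sides sum to one, so $K\ge K_p(G)$.

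For sufficiency, let $u_i$ be the eigenvectors of $S$ and put $r_i=\sigma_i^{1/(p-2)}$. Let $x=r_iu_i$ with probability proportional to $r_i^{-2}$. This input is white, its moment ratio is $K_p(G)$, and $\mathbb E[R^{p-2}xx^\top]$ is proportional to $S$. A suitable $c$ gives $M_x=S$.

An independent lognormal factor preserves whiteness and this proportionality. It makes the radius atomless, and it can multiply the moment ratio by any number greater than one. ∎

*Proof of Theorem 3.*

*Step 1: the penalty.* Work in an eigenbasis of $Q^\top Q$, and let $N_Q(t)=\#\{i:q_i>t\}$. Jensen's inequality for $H(\sqrt{\cdot}\,)$ gives
$$
H(\|Qx\|_2)\le\sum_i\zeta_i^2H(Rq_i)=H(0)+\int_0^\infty RH_+(tR)\sum_{i\le N_Q(t)}\zeta_i^2\,dt .
$$
Take expectations, and apply (8) with $t$ in place of $c$ and $j=N_Q(t)$. This proves "$\le$" in (4). The axis law of the eigenbasis attains equality.

*Step 2: the minimizer.* Put $\sigma_i=0$ for $i>d$, and $L_j(t)=\sum_{i\le j}(\sigma_i-v_i(t))$ for $0\le j\le n$. By von Neumann's trace inequality and (4),
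$$
J_1(Q;G)\ge H(0)-\int_0^\infty L_{N_Q(t)}(t)\,dt\ge H(0)-\int_0^\infty\max_jL_j(t)\,dt. \tag{9}
$$
Each $v_i$ is nonnegative, nondecreasing and right continuous. It tends to infinity, because $H_+(r)/r$ is positive and nondecreasing. Thus $c_{jl}$ is finite, and for $t>0$ we have $L_l(t)>L_{j-1}(t)$ exactly when $t<c_{jl}$.

Let $N(t)\le d$ be the least maximizer of $j\mapsto L_j(t)$. For $1\le i\le d$, we have $N(t)\ge i$ if and only if some $l\in[i,d]$ satisfies $L_l(t)>L_{j-1}(t)$ for all $j\le i$. This says that $t<q_i^\star$. Hence $q^\star$ is nonincreasing and $N_{Q^\star}=N$. Both inequalities in (9) are equalities at $Q^\star$.

*Step 3: uniqueness.* The map $z\mapsto H(\|z\|_2)$ is a strictly increasing convex function of $\|z\|_2^2$, so it is strictly convex. Given $Q\ne Q'$, take a law attaining $\Phi_1$ at their midpoint. Since this law is white, $Qx\neq Q'x$ with positive probability. Therefore $\Phi_1$ is strictly convex. ∎

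*Proof of Corollary 4.* Put $\kappa=(\alpha-p)/(\alpha-2)$. Radii above $r$ carry the fraction $r^{2-\alpha}$ of $\mathbb ER^2$ and the fraction $r^{p-\alpha}$ of $\mathbb ER^p$. Hence
$$
\sum_{i\le j}v_i(t)=t^{p-1}(j/n)^\kappa\,\mathbb ER^p,\qquad c_{jl}^{\,p-1}=\frac{\sum_{i=j}^l\sigma_i}{\sum_{i=j}^lv_i(1)}.
$$
By Theorem 3,
$$
q_1^\star=\max_lc_{1l}\ \ge\ c_{1d}\ \ge\ \min_jc_{jd}=q_d^\star.
$$
For $l<d$, the number $c_{1d}^{p-1}$ is a weighted mean of $c_{1l}^{p-1}$ and $c_{l+1,d}^{p-1}$. So $q_1^\star=q_d^\star$ if and only if $c_{1l}\le c_{1d}$ for all $l$. This is the stated criterion.

Finally, $v_i(1)$ is proportional to $i^{\kappa-1}\int_0^1(1-u/i)^{\kappa-1}du$, and the integral decreases in $i$. If $\sigma_i=i^{-a}$ with $a\le1-\kappa$, then $\sigma_i/v_i(1)$ is nondecreasing in $i$. Hence $c_{1l}$ is nondecreasing in $l$. ∎

### 5.3 Proofs for Section 4.1

**Lemma 8 (Quadratic forms on the sphere).** *Let $D$ be symmetric and traceless, and let $Z=\xi^\top D\xi$. Then*
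$$
\|Z\|_{L^2}=\rho_n\|D\|_F,\qquad \|Z\|_{L^q}\le\sqrt2\,(q-1)\|Z\|_{L^2}\quad(q\ge2).
$$
*The support function of $\mathcal G_n$ is (5), and*
$$
g(D)=\int_{\mathbb R}\mathbb P(Z>z)\,\mathbb P(Z\le z)\,dz,\qquad \frac{\|Z\|_{L^2}}{36}\le\frac{\mathbb E|Z|}2\le g(D)\le\|Z\|_{L^2}.
$$

*Proof.* Write a standard Gaussian vector as $X=\|X\|_2\,\xi$, with independent factors. Since $\mathbb E(X^\top DX)^2=2\|D\|_F^2$ and $\mathbb E\|X\|_2^4=n(n+2)$, the first identity follows. Gaussian hypercontractivity for quadratic polynomials [8] gives
$$
n\|Z\|_{L^q}\le\|X^\top DX\|_{L^q}\le(q-1)\sqrt{n(n+2)}\,\|Z\|_{L^2}.
$$

An event $B$ of probability $t$ satisfies $\mathbb E[\eta\mathbf 1_B]\le t(1-t)$. The monotone coupling of $\eta$ and $Z$ attains equality for all the events $B=\{Z>z\}$. Integrating in $z$ gives the integral formula for the support function, and this integral equals (5).

Jensen's inequality gives $g(D)\ge\mathbb E|Z|/2$. Hölder's inequality gives $\mathbb E|Z|\ge\|Z\|_{L^2}^3/\|Z\|_{L^4}^2\ge\|Z\|_{L^2}/18$. The upper bound follows from $|\eta|\le1$. ∎

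*Proof of Theorem 5.* For $1\le j\le k$, the entries of $R^{2j}(\zeta\zeta^\top-I_n/n)$ are homogeneous polynomials of degree $2j$ in $x$. They therefore have mean zero on $\mathcal U_k$. So, whenever $\deg T<k$,
$$
M_x-b_cI_n=\mathbb E\bigl[R^2\bigl(y(R)-T(R^2)\bigr)(\zeta\zeta^\top-I_n/n)\bigr].
$$
Since $\|\zeta\zeta^\top-I_n/n\|_{\rm op}\le1$, the outer inclusion follows.

For $k\ge2$ and traceless $D$, we have
$$
\langle M_x,D\rangle=\mathbb E[(y(R)-\mathbb Ey(R))\,x^\top Dx],\qquad \mathbb E(x^\top Dx)^2=\mathbb ER^4\,\rho_n^2\|D\|_F^2.
$$
The Cauchy–Schwarz inequality gives (6).

For the inner inclusion, the Hahn–Banach theorem gives $|\psi|\le1$ with $\mathbb E[R^{2j}\psi(R)]=0$ for $1\le j\le k$ and $\mathbb E[R^2y(R)\psi(R)]=e_k$. Take any coupling $(\eta,\xi)$, independent of $R$, and reweight the joint law by the density $1+\psi(R)\eta$.

The law of $R$ is unchanged, because $\mathbb E\eta=0$. The required moments of $x=R\xi$ are unchanged, by the choice of $\psi$. The new law has $M_x=b_cI_n+e_k\mathbb E[\eta\,\xi\xi^\top]$. ∎

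### 5.4 Proofs for Section 4.2

Write $R^2=s(\Theta)$ with $\Theta\in[0,\pi]$, where
$$
s(\theta)=\tfrac12(r_0^2+r_1^2)-\tfrac12(r_1^2-r_0^2)\cos\theta .
$$
Polynomials in $R^2$ are exactly the even trigonometric polynomials in $\Theta$, with the same degree. With $r=\sqrt{s(\theta)}$, the density of $\Theta$ is
$$
W(\theta)=\frac{f(r)}{2r}\sqrt{(r^2-r_0^2)(r_1^2-r^2)}.
$$
It is continuous and bounded below by a positive multiple of $\sin\theta$.

Put $Y(\theta)=y(r)$. On $(0,\pi)$, the finite signed measure $dY$ consists of an absolutely continuous part and positive atoms $\Delta Y(\theta)=\Delta H(cr)/r$. In this notation,
$$
\omega_c=\pi\sum_{0<\theta<\pi} W(\theta)s(\theta)\Delta Y(\theta). \tag{10}
$$

We use the Fourier transform $\hat\psi(\lambda)=\int\psi(u)e^{-i\lambda u}du$. Fix a real even Schwartz function $\varphi$ with $\int\varphi=1$ and $\operatorname{supp}\hat\varphi\subseteq[-\frac12,\frac12]$. Set
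$$
\beta(u)=\mathbf 1_{\{u>0\}}-\int_{-\infty}^u\varphi.
$$
This function is rapidly decreasing, and odd away from $0$.

The next lemma is the first-order case of Hörmander's inequality [7]. We prove it in the form needed here.

**Lemma 9 (Bohr–Hörmander inequality).** *Let $0\le t\le1$. If $a:\mathbb R\to[-t,1-t]$ is measurable and the distribution $\hat a$ vanishes on $(-1,1)$, then $|\int\beta a|\le\pi t(1-t)$.*

*Proof.* Let $N\ge2$, $L=2\pi(N+1)$ and $\phi(u)=(\sin\pi u/\pi u)^2$. Define
$$
a_N(u)=\sum_{l\in\mathbb Z}\phi(u/L+l)\,a(u+lL).
$$
The weights are nonnegative and sum to one, and $\phi(0)=1$. So $a_N$ takes values in $[-t,1-t]$ and tends to $a$ pointwise. It is $L$-periodic. Since $\operatorname{supp}\hat\phi\subseteq[-2\pi,2\pi]$, its Fourier coefficients of index $|j|<N$ vanish. If $t\in\{0,1\}$, this forces $a_N=0$ almost everywhere, so assume $0<t<1$.

The function $F=\beta*a_N$ has the same vanishing coefficients, and $F'=a_N-\varphi*a_N=a_N$. Let $h$ be the mean-zero zigzag of period $L/N$, with slopes $1-t$ and $-t$, and with a maximum at $0$. Then $h(0)=t(1-t)L/(2N)$.

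Suppose that $F(0)>h(0)$. The difference $F-h$ is monotone on each of the $2N$ linear pieces of $h$ in a period of length $L$. It is positive on the two pieces adjacent to $0$. So it has at most $2N-2$ sign changes per period, and some nonzero trigonometric polynomial of degree less than $N$ has the same sign pattern. This is impossible, because $F-h$ is orthogonal to all such polynomials.

Thus $F(0)\le h(0)$. Applying the same argument to $-a_N$ gives
$$
\Bigl|\int\beta a_N\Bigr|=|F(0)|\le\pi t(1-t)\frac{N+1}N.
$$
Let $N\to\infty$. ∎

*Proof of the outer inclusion in Theorem 6.* Suppose that it fails along a sequence $k\to\infty$. Then there are dimensions $n_k$, inputs in $\mathcal U_k$ and traceless symmetric matrices $D_k$ such that $Z_k=\zeta^\top D_k\zeta$ satisfies
$$
k\,\mathbb E[R^2Y(\Theta)Z_k]>(\omega_c+\delta)\,g(D_k). \tag{11}
$$
Normalize $\tilde Z_k=\xi^\top D_k\xi$ to have variance one.

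By Lemma 8, after passing to a subsequence, $\tilde Z_k$ converges in distribution and in all moments to a centered law $\gamma$. Its $j$th absolute moment is at most $(\sqrt2j)^j$, so $\gamma$ is determined by its moments. With $t(z)=\gamma((z,\infty))$, we also have
$$
g(D_k)\to g_\gamma:=\int t(z)(1-t(z))\,dz\ \ge\ \tfrac1{36}.
$$
For every even trigonometric polynomial $T$ of degree at most $k-j$, the definition of $\mathcal U_k$ gives
$$
\mathbb E[T(\Theta)R^{2j}Z_k^j]=\mathbb E[T(\Theta)R^{2j}]\;\mathbb E\tilde Z_k^j. \tag{12}
$$

*Step 1: local moment bounds.* The Fejér kernel $K$ of degree $\lfloor k/2\rfloor$ is nonnegative, has integral $2\pi$ over a period, and is at least $k/5$ on $[-1/k,1/k]$. Apply (12) with $T=K(\cdot-\theta)+K(\cdot+\theta)$ and even $j\le k/2$. Since $W$ is bounded and $r_0\le R\le r_1$,
$$
k\,\mathbb E\bigl[|Z_k|^j\,\mathbf 1_{\{|\Theta-\theta|\le1/k\}}\bigr]\le C_j \tag{13}
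$$
for all $\theta$ and all large $k$. The Cauchy–Schwarz inequality extends this to odd $j$.

*Step 2: localizing a jump.* For $\theta\in(0,\pi)$ and rapidly decreasing $\psi$, define
$$
\Gamma_k(\theta)=k\,\mathbb E[R^2Z_k\mathbf 1_{\{\Theta>\theta\}}],\qquad
\Pi_k\psi(\vartheta)=\sum_{l\in\mathbb Z}\sum_\pm\psi\bigl(k(\pm\vartheta-\theta+2\pi l)\bigr).
$$
If $\psi$ is Schwartz and $\operatorname{supp}\hat\psi\subseteq[-\lambda,\lambda]$, Poisson summation shows that $\Pi_k\psi$ is an even trigonometric polynomial of degree at most $\lambda k$.

On the circle $[-\pi,\pi]$, the even functions $\mathbf 1_{\{|\vartheta|>\theta\}}$ and $\Pi_k\beta$ have the same jumps. The derivative of their difference is a trigonometric polynomial of degree at most $k/2$. So the difference is almost everywhere an even trigonometric polynomial of degree at most $k/2$. By (12) with $j=1$,
$$
\Gamma_k(\theta)=k\,\mathbb E[R^2Z_k\,\Pi_k\beta(\Theta)]. \tag{14}
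$$

The terms of $\Pi_k\beta$ with $|l|\ge2$ total $O(k^{-2})$ on $[0,\pi]$. By (13), each of the other six contributes a bounded amount to (14). Hence $\Gamma_k(\theta)$ is bounded uniformly in $k$ and $\theta$.

For fixed $\theta$ and any rapidly decreasing $\psi$, we also have
$$
\Pi_k\psi(\vartheta)=\psi(k(\vartheta-\theta))+O(k^{-2})\quad\text{uniformly for }\vartheta\in[0,\pi]. \tag{15}
$$

*Step 3: the sharp bound at one point.* Fix $\theta\in(0,\pi)$. We claim that
$$
\limsup_k\Gamma_k(\theta)\le\pi W(\theta)s(\theta)\,g_\gamma. \tag{16}
$$
Let $\Lambda_k$ be $k$ times the law of $(u,z)=(k(\Theta-\theta),Z_k)$. Its first marginal has density $W(\theta+u/k)$.

By (13), there is a subsequence that realizes the upper limit and along which $\Lambda_k$ converges vaguely to $W(\theta)\,du\,\gamma_u(dz)$, for a probability kernel $\gamma_u$. The same bound gives convergence of the integrals of $\psi(u)z^j$ whenever $\psi$ is rapidly decreasing and continuous off $0$. In these integrals, a factor $R^2=s(\theta+u/k)$ may be replaced in the limit by $s(\theta)$.

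Let $\psi\ge0$ be a Schwartz function with $\hat\psi$ compactly supported in $(-1,1)$. For fixed $j$ and large $k$, we may take $T=k\,\Pi_k\psi$ in (12). Using (15) and passing to the limit,
$$
\iint\psi(u)z^j\,\gamma_u(dz)\,du=\Bigl(\int\psi\Bigr)\int z^j\,d\gamma\qquad(j\ge0).
$$
Since $\gamma$ is determined by its moments, $\int\psi(u)\gamma_u\,du=(\int\psi)\,\gamma$. Thus, for every $z$, the function
$$
a_z(u)=\gamma_u((z,\infty))-t(z)
$$
is orthogonal to all such $\psi$.

Now fix $|\lambda|<1$. Take a nonzero even Schwartz function $\psi_0\ge0$ with sufficiently small Fourier support. The functions $\psi_0(u-u_0)(1+\cos(\lambda u+u_1))$ are of the above type for all $u_0,u_1$. Taking linear combinations gives $a_z*(\psi_0e^{i\lambda\cdot})=0$. Since $\hat\psi_0(0)>0$, the distribution $\hat a_z$ vanishes near $\lambda$.

Lemma 9 therefore applies to $a_z$. Since $\gamma$ is centered, $\int z\,\gamma_u(dz)=\int a_z(u)\,dz$. By (14), (15) and Fubini's theorem,
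$$
\lim_k\Gamma_k(\theta)=W(\theta)s(\theta)\iint\beta(u)a_z(u)\,du\,dz\le\pi W(\theta)s(\theta)\int t(z)(1-t(z))\,dz.
$$
This proves (16).

*Step 4: summing over the profile.* Since $\mathbb E[R^2Z_k]=0$,
$$
k\,\mathbb E[R^2Y(\Theta)Z_k]=\int_{(0,\pi)}\Gamma_k\,dY.
$$
For $1\le l<k$, (12) gives
$$
\int_0^\pi\Gamma_k(\theta)\sin l\theta\,d\theta=\frac kl\,\mathbb E[R^2Z_k(1-\cos l\Theta)]=0 .
$$
Sine polynomials are dense in $L^1(0,\pi)$, and the functions $\Gamma_k$ are uniformly bounded. So the absolutely continuous part of $dY$ contributes $o(1)$.

By (16), the reverse Fatou lemma and (10), the contribution of the atoms has upper limit at most $\omega_cg_\gamma$. This contradicts (11). ∎

*Proof of the inner inclusion in Theorem 6.* Since $b_cI_n\in A_k$, we may assume $\omega_c>0$. We write $\mu$ as a mixture of shifted quadrature rules, and then couple the shift with the direction.

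*Step 1: envelopes around the kinks.* Extend $F=sY$ evenly to the circle, and fix $\varepsilon>0$. We claim that there are finitely many jump points $\theta_j\in(0,\pi)$ and nonnegative trigonometric polynomials $\chi_j$ such that:

- (i) $\sum_j(\chi_j(\vartheta)+\chi_j(-\vartheta))\le W(\vartheta)$ on $[0,\pi]$;
- (ii) $\bigl|\pi\sum_j\chi_j(\theta_j)\Delta F(\theta_j)-\omega_c\bigr|<\varepsilon$;
- (iii) $\pi\sum_j\sum_{\vartheta\ne\theta_j}\chi_j(\vartheta)|\Delta F(\vartheta)|<\varepsilon$.

Choose finitely many jumps that carry almost all of the sum (10). Around them, place continuous nonnegative bumps with disjoint supports in $(0,\pi)$, bounded by $(1-\varepsilon')W$ and with equality at $\theta_j$. For narrow supports and small $\varepsilon'>0$, these bumps satisfy (ii) and (iii).

Now replace each bump $\chi$ by $\sin^2\vartheta$ times a Fejér mean of $\chi/\sin^2\vartheta$. This changes it by $o(1)\sin^2\vartheta$ as the order of the mean grows. Since $W$ dominates a positive multiple of $\sin\vartheta$, all three conditions hold at a sufficiently high order.

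*Step 2: a family of radial laws.* Let $N=k+1+\max_j\deg\chi_j$. For $a\in(-1,1)$, define
$$
\nu_j^a=\frac{2\pi}N\sum_{l=0}^{N-1}\chi_j(\vartheta_{jl})\,\delta_{\vartheta_{jl}},\qquad 
\vartheta_{jl}=\theta_j+\frac{2\pi}N\Bigl(l+\frac{1-a}2\Bigr).
$$
Let $\mu^a$ be $\mu$ plus the image of $\sum_j(\nu_j^a-\chi_j\,d\vartheta)$ under the map $\vartheta\mapsto\sqrt{s(\vartheta)}$ on the circle.

By (i), $\mu^a$ is nonnegative. The rule with $N$ equally spaced nodes is exact for trigonometric polynomials of degree less than $N$. So $\mu^a$ is a probability measure whose even moments up to order $2k$ are those of $\mu$. Averaging $\mu^a$ over uniform $a$ returns $\mu$.

*Step 3: the quadrature error.* For all but countably many $a$, no node is a discontinuity of $F$. With $\{\cdot\}$ denoting the fractional part, integration by parts then gives
$$
\int F\,d\nu_j^a-\int F\chi_j\,d\vartheta=\frac{2\pi}N\int\Bigl(\Bigl\{\frac{N(\vartheta-\vartheta_{j0})}{2\pi}\Bigr\}-\frac12\Bigr)\,d(\chi_jF)(\vartheta).
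$$
The sawtooth in the integrand equals $a/2$ at $\theta_j$, and its absolute value is at most $1/2$. Its integral against a fixed $L^1$ function tends to zero uniformly in $a$, as one sees by approximating with step functions.

Since $k/N\to1$, conditions (ii) and (iii) give
$$
\Bigl|\,k\Bigl(\int r^2y\,d\mu^a-\int r^2y\,d\mu\Bigr)-\omega_ca\,\Bigr|\le3\varepsilon \tag{17}
$$
for all large $k$ and almost every $a$. Nothing so far depends on $n$.

*Step 4: coupling with the direction.* Given a traceless symmetric $D$, couple $(\eta,\xi)$ so that $\mathbb E[\eta\,\xi^\top D\xi]=g(D)$. Given $(\eta,\xi)$, draw $R$ from $\mu^\eta$, and set $x=R\xi$.

Then $R\sim\mu$ and $\mathbb E[R^{2j}\mid\xi]=\mathbb ER^{2j}$ for $j\le k$. Hence $x\in\mathcal U_k$. By (17) and Lemma 8,
$$
k\langle M_x-b_cI_n,D\rangle\ge\omega_cg(D)-3\varepsilon\,\mathbb E|\xi^\top D\xi|\ge(\omega_c-6\varepsilon)\,g(D).
$$
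Take $\varepsilon=\delta/6$. Both $A_k-b_cI_n$ and $\mathcal G_n$ are compact convex sets of traceless matrices that contain $0$. Comparing their support functions gives the inclusion. ∎

## 6 Discussion and Conclusion

When no radial atom meets a kink, the admissibility sets form a nested family between Xu's two models.

| Information about the input, besides its radial law | Admissibility set |
|---|---|
| None [15] | All $M\succeq0$ with trace $nb_c$ |
| Scalar covariance | All $M$ with spectrum majorized by $v$ |
| Isotropic moments up to a large order $2k$, as in Theorem 6 | $b_cI_n+\frac{\omega_c+o(1)}k\,\mathcal G_n$ |
| Rotation invariance [15] | $\{b_cI_n\}$ |

Radial fragility thus rests on the independence of radius and direction. If only the covariance is controlled, a random radius and a smooth superquadratic profile make Muon exactly minimax for a range of spectra that does not shrink with the width. This is the type of growth that Su measured on GPT-2 [14].

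**Scope and future directions.** Our results concern exact optimality in a one-step surrogate. As in Xu's minimax model, the least favorable input law depends on the gradient, and we do not claim that real activations follow it. Formula (3) suggests an empirical test: compare $\mathbb E[y(R)xx^\top]$ with $S$ in a whitened layer.

The wide range of admissible spectra is special to $k=1$, by (6). For a fixed $k\ge2$, we give inner and outer bounds on $A_k$ but no exact formula. Theorem 6 does not cover unbounded radii, and the sharp rate for a Gaussian radius remains open.

## References

[1] J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 2015.

[3] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* 58, 2010.

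[4] Y. Dong and W. Sawin. Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867, 2026.

[5] R. Dyckerhoff and K. Mosler. Weighted-mean trimming of multivariate data. *J. Multivariate Anal.* 102, 2011.

[6] C. C. Heyde. On a property of the lognormal distribution. *J. Roy. Statist. Soc. B* 25, 1963.

[7] L. Hörmander. A new proof and a generalization of an inequality of Bohr. *Math. Scand.* 2, 1954.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[10] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[11] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[12] T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

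[13] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[14] W. Su. Isotropic curvature model for understanding deep learning optimization: Is gradient orthogonalization optimal? arXiv:2511.00674, 2025.

[15] A. Xu. When is Muon optimal? Radial fragility and minimax geometry. arXiv:2610.21549, 2026.

[16] S. Zeng. Gradient orthogonalization: Optimality thresholds and one-step gain gaps. arXiv:2611.35745, 2026.

[17] Q. Zhang, J. Sun, and Y. Liu. Beyond the matrix sign: Quadratic spectral descent. arXiv:2609.07597, 2026.
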